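# Hidden monotonicity of causal pseudomonotone operators with application to bilevel variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
An operator on $L^2(0,T;\mathbb R^m)$ is causal if its output up to any time depends only on its input up to that time. We study causal operators that are pseudomonotone on the whole space. If such an operator is continuous, then on every finite set it becomes monotone after multiplication by positive weights. This is false without causality. If it is Lipschitz continuous, then on every horizon $t<T$ it is either monotone, or becomes monotone after division by an explicit Lipschitz function, wherever that function is positive. If it is Lipschitz continuous and coercive, it is monotone. We then consider solvable bilevel variational inequalities with pointwise constraints, causal Lipschitz operators, a pseudomonotone lower level and a strongly monotone upper level. Their solution does not anticipate the future, and a self-adaptive projection and contraction method converges to it in norm without any weak continuity assumption. Examples show the limits of the structure theorems.

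**Keywords** Pseudomonotone mapping · Causal operator · Volterra operator · Bilevel variational inequality problem · Projection and contraction method

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 45D05 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A,F:\mathcal H\to\mathcal H$. The variational inequality problem is to

$$\text{find } y\in C \text{ such that } \langle Ay,w-y\rangle\ge0,\quad\forall w\in C. \tag{VIP}$$

Its solution set is written $\mathrm{VI}(C,A)$. The bilevel problem uses $F$ to select one solution:

$$\text{find } p\in \mathrm{VI}(C,A) \text{ such that } \langle Fp,y-p\rangle\ge0,\quad\forall y\in \mathrm{VI}(C,A). \tag{BVIP}$$

Tan, Li and Qin [1] solved the (BVIP) by combining inertia with the projection and contraction method of He [2], the hybrid steepest descent method of Yamada [3] and the step size of Liu and Yang [4]; see also [5]. They assume that $A$ is Lipschitz continuous and pseudomonotone on all of $\mathcal H$, and sequentially weakly continuous on $C$. Other bilevel methods, such as [6,7], need $A$ to be monotone.

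To illustrate the difference, [1, Example 4.3] uses the operator

$$Ax=\frac{Vx}{1+\|x\|^2},\qquad Vx(t)=\int_0^t x(s)\,ds, \tag{1.1}$$

on $L^2(0,1)$. The Volterra operator $V$ is monotone, and $Vx(t)$ is computed from the past of $x$. The scalar factor destroys monotonicity, but it does so by reading the whole future of $x$. In differential variational inequalities [8] and history-dependent problems [9], the operator has no access to the future. This suggests a question.

*How much more general than monotonicity is pseudomonotonicity for an operator that cannot look ahead?*

The closest results we know concern variables that do not interact. Debreu and Koopmans [10] proved that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. Crouzeix and Hassouni [11] developed the corresponding theory for block diagonal operators. Monotonicity is also known to follow when sufficiently many translates $A+c$ are quasimonotone [12,13]. Bianchi, Hadjisavvas and Schaible [14] showed that if $A$ and $-A$ are both pseudomonotone on $\mathbb R^n$, then $A$ is a positive function times a skew affine map. Positive weights that make finite data monotone were studied by John [15]. A causal operator is only block triangular, with arbitrary dependence of the future on the past, and these results do not cover it.

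We obtain the following answers for a causal operator $A$ that is pseudomonotone on $\mathcal H=L^2(0,T;\mathbb R^m)$.

1. If $A$ is continuous, then positive weights make it monotone on any given finite set (Theorem 3.1).
2. Suppose that $A$ is Lipschitz continuous and $t<T$. Let $\lambda_t(x)$ be the supremum of the norms of the outputs after time $t$, over all inputs that agree with $x$ before $t$. Either $\lambda_t\equiv\infty$ and $A$ is monotone on the horizon $t$, or $\lambda_t$ is Lipschitz continuous and $A/\lambda_t$ is monotone on that horizon wherever $\lambda_t>0$ (Theorem 3.2). Thus monotonicity can fail only if the output saturates.
3. If $A$ is continuous and the constraints are pointwise, then a nonempty set $\mathrm{VI}(C,A)$ is again described by pointwise constraints. If $F$ is causal, Lipschitz continuous and strongly monotone, the solution of the (BVIP) is nonanticipative (Theorem 3.3).
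4. If in addition $A$ is Lipschitz continuous, a modification of the algorithm of [1] converges in norm without weak continuity (Theorem 3.4).

The usual convergence proof shows that weak limits of approximate solutions are solutions. It relies on weak continuity, or on the weaker hypothesis that $\|A\cdot\|$ is weakly sequentially lower semicontinuous [16]. That property can fail for causal operators, so we instead propagate convergence forward in time by means of the weight $\lambda_t$.

Section 2 fixes notation and collects auxiliary facts. Section 3 contains the algorithm and the four theorems. Section 4 gives an example from optimal control and tests the hypotheses. Section 5 concludes.

## 2 Preliminaries

From now on, $\mathcal H=L^2(0,T;\mathbb R^m)$ with $0<T<\infty$. Weak convergence is denoted by $\rightharpoonup$. For $t\in[0,T]$ put

$$R_tx=\mathbf 1_{(0,t)}x,\qquad Q_t=I-R_t,\qquad x\diamond_t w=R_tx+Q_tw,$$

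$$\langle x,y\rangle_t=\langle R_tx,y\rangle,\qquad \|x\|_t=\|R_tx\|.$$

All these expressions are continuous in $t$. A set $D$ is *time-decomposable* if $x\diamond_tw\in D$ for all $x,w\in D$ and all $t$. Examples are $\mathcal H$ and the control sets $\{x:x(s)\in U\text{ a.e.}\}$.

An operator $B:\mathcal H\to\mathcal H$ is called

- *causal* if $R_tB=R_tBR_t$ for every $t$;
- *$\kappa$-strongly monotone* if $\langle By-Bx,y-x\rangle\ge\kappa\|y-x\|^2$ for all $x,y$;
- *$\kappa$-strongly pseudomonotone* if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge\kappa\|y-x\|^2$;
- *coercive* if $\|Bx\|\to\infty$ as $\|x\|\to\infty$.

Here $\kappa>0$. Taking $\kappa=0$ defines *monotone* and *pseudomonotone* operators. Multiplication by a positive function preserves pseudomonotonicity and does not change the solution set of the (VIP).

The first lemma is the truncation argument of input–output stability theory [17].

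**Lemma 2.1** *Let $B$ be causal and let $D$ be time-decomposable. If $B$ is pseudomonotone, $L$-Lipschitz continuous or $\kappa$-strongly monotone on $D$, then it has the same property with respect to $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$. In the pseudomonotone case,*

$$\langle Bx,y-x\rangle_t>0\ \Longrightarrow\ \langle By,y-x\rangle_t>0,\qquad x,y\in D. \tag{2.1}$$

*Proof* Apply the property to $x$ and $y\diamond_tx$. Their difference is $R_t(y-x)$, and $R_tB(y\diamond_tx)=R_tBy$. Implication (2.1) is the contrapositive of pseudomonotonicity with $x$ and $y$ exchanged. □

Let $C$ be nonempty, closed, convex and time-decomposable. Testing the characterization of the metric projection $P_C$ with $w\diamond_tP_Cx$ gives

$$\langle x-P_Cx,\,w-P_Cx\rangle_t\le0,\qquad x\in\mathcal H,\ w\in C. \tag{2.2}$$

The solutions of the (VIP) on the horizon $t$ form the set

$$S_t=\{y\in C:\langle Ay,w-y\rangle_t\ge0\ \ \forall w\in C\}.$$

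We write $S=S_T=\mathrm{VI}(C,A)$. Testing with $w\diamond_ty$ shows that $S\subset S_t$.

**Lemma 2.2** (Minty's lemma, see [18]) *Let $A$ be continuous. If $v\in C$ and $\langle Aw,w-v\rangle_t\ge0$ for all $w\in C$, then $v\in S_t$. If $A$ is also pseudomonotone on $C$, then $S$ is closed and convex.*

**Lemma 2.3** [19] *Let $D\subset\mathcal H$ be nonempty, closed and convex. Suppose that $\mathbf 1_Ex+(1-\mathbf 1_E)y\in D$ for all $x,y\in D$ and all measurable $E$. Then $D=\{x\in\mathcal H:x(s)\in\Sigma(s)\text{ a.e.}\}$ for a measurable multifunction $\Sigma$ with nonempty closed convex values.*

**Lemma 2.4** *Let $a_n\ge0$, $s_n\in(0,1)$, $\sum s_n=\infty$ and $a_{n+1}\le(1-s_n)a_n+s_nb_n$. Then $\limsup a_n\le\limsup b_n$.*

*Proof* If $b>\limsup b_n$, then $(a_{n+1}-b)^+\le(1-s_n)(a_n-b)^+$ for large $n$. Hence $(a_n-b)^+\to0$. □

## 3 Main results

The convergence theorem uses the five conditions below. The structure theorems need less, and each states its own hypotheses.

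- (C1) The set $C$ is nonempty, closed, convex and time-decomposable.
- (C2) The set $S=\mathrm{VI}(C,A)$ is nonempty.
- (C3) The operator $A$ is causal, $L$-Lipschitz continuous and pseudomonotone on $\mathcal H$.
- (C4) The operator $F$ is causal, $L_F$-Lipschitz continuous and $\psi$-strongly monotone on $\mathcal H$.
- (C5) The sequences $\xi_n,\epsilon_n\ge0$ and $\sigma_n\in(0,1)$ satisfy $\sum\xi_n<\infty$, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\epsilon_n/\sigma_n\to0$.

Under these conditions $S$ is closed and convex, so the (BVIP) has exactly one solution $p$.

---

**Algorithm 3.1** Inertial projection and contraction method with running integrals

**Initialization:** Choose $\theta\ge0$, $\chi_1>0$, $\mu\in(0,1)$, $\phi\in(0,2)$, $\gamma\in(0,2\psi/L_F^2)$ and $x_0,x_1\in\mathcal H$.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n$ is the largest number in $[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

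**Step 2.** Put $y_n=P_C(u_n-\chi_nAu_n)$, $r_n=u_n-y_n$ and $d_n=r_n-\chi_n(Au_n-Ay_n)$.

**Step 3.** Put $z_n=u_n-\phi\delta_nd_n$, where $\delta_n=1$ if $d_n=0$, and otherwise

$$\delta_n=\inf_{t:\,\|d_n\|_t>0}\frac{\max\{\langle r_n,d_n\rangle_t,0\}}{\|d_n\|_t^2}. \tag{3.1}$$

**Step 4.** Put $x_{n+1}=z_n-\sigma_n\gamma Fz_n$ and

$$\chi_{n+1}=\min\Big\{\frac{\mu}{\ell_n},\ \chi_n+\xi_n\Big\},\qquad \ell_n=\sup_{t:\,\|r_n\|_t>0}\frac{\|Au_n-Ay_n\|_t}{\|r_n\|_t}, \tag{3.2}$$

where $\ell_n=0$ if $r_n=0$, and $\mu/0=\infty$.

---

**Remark 3.1** Algorithm 3.1 of [1] evaluates the two quotients only at $t=T$. Here the worst horizon is used. The running integrals require no further projection or evaluation of $A$, and $L$ need not be known.

We first study the operator. For $0\le t<T$ define

$$G_t(x,w)=Q_tA(x\diamond_tw),\qquad \lambda_t(x)=\sup_{w\in\mathcal H}\|G_t(x,w)\|\in[0,\infty]. \tag{3.3}$$

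Thus $G_t(x,w)$ is the future output produced by the past of $x$ and the future of $w$. We call $\lambda_t(x)$ the *saturation level*. Like the available storage of Willems [20], it is a supremum over all futures of a given past.

The next lemma shows that a failure of monotonicity in the past amplifies the future output.

**Lemma 3.1** *Let $A$ be causal and pseudomonotone on $\mathcal H$, and let $0<t<T$. For $x,y\in\mathcal H$ put*

$$\alpha=\langle Ax,y-x\rangle_t,\qquad\beta=\langle Ay,y-x\rangle_t. \tag{3.4}$$

*Suppose that $\alpha>0$. Then $\beta>0$, and for every $w$ with $G_t(y,w)\ne0$ there is $w'$ such that*

$$\|G_t(x,w')\|\ge\frac\alpha\beta\,\|G_t(y,w)\|,\qquad\|w'-w\|=\frac{\beta}{\|G_t(y,w)\|}.$$

*Proof* By (2.1), $\beta>0$. Put $b=G_t(y,w)$, $w'=w+\beta b/\|b\|^2$, $Y=y\diamond_tw$ and $X=x\diamond_tw'$. Since $b$ vanishes before $t$,

$$X-Y=R_t(x-y)+\beta b/\|b\|^2.$$

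Causality gives $\langle AY,X-Y\rangle=-\beta+\beta=0$. By pseudomonotonicity and causality,

$$0\le\langle AX,X-Y\rangle=-\alpha+\beta\,\frac{\langle G_t(x,w'),b\rangle}{\|b\|^2}.$$

The Cauchy–Schwarz inequality finishes the proof. □

The larger the output already is, the smaller the change of input needed to amplify it. Repeated amplification is therefore ruled out by a completeness argument of the kind used in Ekeland's principle.

**Lemma 3.2** *Let $g:\mathcal H\to[0,\infty)$ be continuous, and let $q>1$, $K>0$, $r\ge0$. Suppose that for every $w$ with $g(w)>r$ there is $w'$ with $g(w')\ge qg(w)$ and $\|w'-w\|\le K/g(w)$. Then $g\le r$ on $\mathcal H$.*

*Proof* If $g(w_0)>r$, iteration gives points $w_k$ with $g(w_k)\ge q^kg(w_0)$ and $\|w_{k+1}-w_k\|\le Kq^{-k}/g(w_0)$. Then $\{w_k\}$ converges while $g(w_k)\to\infty$, which contradicts continuity. □

**Theorem 3.1** *Let $A$ be continuous, causal and pseudomonotone on $\mathcal H$. For every finite set $E\subset\mathcal H$ there is $h:E\to(0,\infty)$ such that*

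$$\langle h(y)Ay-h(x)Ax,\ y-x\rangle\ge0,\qquad\forall x,y\in E. \tag{3.5}$$

*Proof* Write $x\to y$ if $\langle Ax,y-x\rangle>0$. Give this arrow the *gain* $\langle Ax,y-x\rangle/\langle Ay,y-x\rangle$, which is positive by (2.1). The gain of a chain of arrows is the product of their gains.

**Claim 1.** Every closed chain $x^0\to x^1\to\dots\to x^N=x^0$ has gain at most $1$.

Suppose that the gain exceeds $1$. For $0\le i<N$ put

$$\alpha_i(t)=\langle Ax^i,x^{i+1}-x^i\rangle_t,\qquad\beta_i(t)=\langle Ax^{i+1},x^{i+1}-x^i\rangle_t.$$

Let $\tau\in[0,T]$ be the least time such that $Q_\tau Ax^i=0$ for all $i$. The functions $\alpha_i,\beta_i$ are continuous and take the same values at $\tau$ as at $T$. Hence $\tau>0$, and we can fix $t\in(0,\tau)$ such that all $\alpha_i=\alpha_i(t)$ and $\beta_i=\beta_i(t)$ are positive and

$$q:=\prod_{i=0}^{N-1}\frac{\alpha_i}{\beta_i}>1.$$

Since $t<\tau$, some $Q_tAx^i$ is nonzero. After a cyclic relabelling, $Q_tAx^0\ne0$.

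Put $g(w)=\|G_t(x^0,w)\|$ and $q_i=\prod_{j=i}^{N-1}\alpha_j/\beta_j$, with $q_N=1$. Let $g(w)>0$ and set $w^N=w$. Apply Lemma 3.1 successively to the pairs $(x^{N-1},x^N),\dots,(x^0,x^1)$. This produces $w^{N-1},\dots,w^0$ with

$$\|G_t(x^i,w^i)\|\ge q_i\,g(w),\qquad\|w^i-w^{i+1}\|\le\frac{\beta_i}{q_{i+1}\,g(w)}.$$

Thus $g(w^0)\ge qg(w)$ and $\|w^0-w\|\le K/g(w)$, where $K=\sum_i\beta_i/q_{i+1}$ does not depend on $w$. Lemma 3.2 with $r=0$ gives $g\equiv0$. This contradicts $g(x^0)=\|Q_tAx^0\|>0$.

**Claim 2.** The weights exist.

We use the longest-chain construction familiar from cyclic monotonicity [21]. Let $h(y)$ be the supremum of the gains of all chains in $E$ that end at $y$, where the chain without arrows has gain $1$. By Claim 1, deleting a closed subchain does not decrease the gain. Hence $1\le h(y)<\infty$.

If $x\to y$, appending this arrow to the chains that end at $x$ gives $h(y)\langle Ay,y-x\rangle\ge h(x)\langle Ax,y-x\rangle$, which is (3.5). The case $y\to x$ is symmetric. In the remaining case $\langle Ax,y-x\rangle\le0\le\langle Ay,y-x\rangle$, and (3.5) holds for any weights. □

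To obtain an explicit weight, we assume that a change of the past has a bounded effect on the future:

$$\sup_{w\in\mathcal H}\|G_t(x,w)-G_t(y,w)\|<\infty,\qquad\forall x,y\in\mathcal H. \tag{3.6}$$

If $A$ is $L$-Lipschitz continuous, the supremum is at most $L\|x-y\|_t$. Condition (3.6) also holds for Volterra operators $Ax(s)=a(s,x(s))+\int_0^sk(s,r,x(r))\,dr$ acting on $\mathcal H$, because for them the difference does not depend on $w$.

**Theorem 3.2** *Let $A$ be continuous, causal and pseudomonotone on $\mathcal H$. Let $0<t<T$ and assume (3.6). Then exactly one of the following holds.*

*(i) $\lambda_t\equiv\infty$, and $R_tA$ is monotone.*

*(ii) $\lambda_t$ is finite everywhere, and*

$$\lambda_t(x)\langle Ay,y-x\rangle_t\ \ge\ \lambda_t(y)\langle Ax,y-x\rangle_t,\qquad\forall x,y\in\mathcal H. \tag{3.7}$$

*In case (ii), $R_tA/\lambda_t$ is monotone on $\{\lambda_t>0\}$. If moreover $A$ is $L$-Lipschitz continuous, then $|\lambda_t(x)-\lambda_t(y)|\le L\|x-y\|_t$.*

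*Proof* Let $K(x,y)$ be the supremum in (3.6). Then $\lambda_t(x)\le\lambda_t(y)+K(x,y)$. So $\lambda_t$ is finite everywhere or nowhere, and the Lipschitz estimate follows. Fix $x,y$ and define $\alpha,\beta$ by (3.4).

Suppose that $\lambda_t$ is finite. If $\alpha>0$, take the supremum over $w$ in Lemma 3.1 to get $\beta\lambda_t(x)\ge\alpha\lambda_t(y)$. If $\beta<0$, the same argument with $x$ and $y$ exchanged gives the same inequality. If $\alpha\le0\le\beta$, it is trivial. This proves (3.7), and division by $\lambda_t(x)\lambda_t(y)$ gives the monotonicity of $R_tA/\lambda_t$.

Suppose that $\lambda_t\equiv\infty$ and, contrary to (i), that $\beta<\alpha$. Exchanging $x$ and $y$ replaces $(\alpha,\beta)$ by $(-\beta,-\alpha)$, so we may assume that $\alpha>0$. Then $0<\beta<\alpha$. Choose $q\in(1,\alpha/\beta)$ and put

$$g(w)=\|G_t(y,w)\|,\qquad r=\frac{K(x,y)}{\alpha/\beta-q}.$$

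If $g(w)>r$, Lemma 3.1 provides $w'$ with $\|w'-w\|=\beta/g(w)$ and

$$g(w')\ge\|G_t(x,w')\|-K(x,y)\ge\frac\alpha\beta\,g(w)-K(x,y)\ge qg(w).$$

Lemma 3.2 yields $\lambda_t(y)\le r$, a contradiction. □

**Corollary 3.1** *Assume (C3).*

*(i) If $\lambda_t(0)=\infty$ for all $t<T$, then $A$ is monotone. This is the case if $A$ is coercive, or if $A-V$ has bounded range.*

*(ii) If $A$ is $\kappa$-strongly pseudomonotone on $\mathcal H$, then it is $\kappa$-strongly monotone.*

*Proof* (i) Apply Theorem 3.2 and let $t\uparrow T$. For the two special cases, take a unit vector $e\in Q_t\mathcal H$. The past output $R_tA(ke)=R_tA0$ does not depend on $k$, while $\|A(ke)\|\to\infty$ as $k\to\infty$. Hence $\lambda_t(0)=\infty$.

(ii) Fix $x,y$ and $t<T$, and put $\beta=\langle Ay,y-x\rangle_t$. Choose a unit vector $e\in Q_t\mathcal H$ with $\langle Ay,e\rangle\ge0$. Let $Y_k=y+ke$ and $b_k=Q_tAY_k$. Strong pseudomonotonicity gives $\langle b_k,e\rangle\ge\kappa k$, so $\zeta_k:=\beta b_k/\|b_k\|^2\to0$. The point $X_k=Y_k+R_t(x-y)+\zeta_k$ satisfies $\langle AY_k,X_k-Y_k\rangle=0$. Therefore

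$$\kappa\|x-y\|_t^2\le\langle AX_k-AY_k,X_k-Y_k\rangle\le\langle Ax-Ay,x-y\rangle_t+L\|X_k-Y_k\|\,\|\zeta_k\|.$$

Since $X_k-Y_k$ is bounded, it remains to let $k\to\infty$ and then $t\uparrow T$. □

Theorem 3.2 has a converse, which characterizes the operators that can be continued in time.

**Corollary 3.2** *Let $0<t<T$, and let $B$ be a causal Lipschitz operator on $R_t\mathcal H$. The following are equivalent.*

*(a) There is an operator $A$ satisfying (C3) with $R_tA=BR_t$ and $\lambda_t>0$ everywhere.*

*(b) $B=\lambda M$, where $M$ is monotone and $\lambda$ is a positive Lipschitz function.*

*Proof* Theorem 3.2 gives (b), with $\lambda=1$ or $\lambda=\lambda_t$. Conversely, take a unit vector $e\in Q_t\mathcal H$ and put $Ax=BR_tx+\lambda(R_tx)e$. This operator is causal and Lipschitz continuous. It is a positive multiple of the monotone operator $x\mapsto MR_tx+e$, and $\lambda_t(x)=\lambda(R_tx)$. □

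We turn to the variational inequalities. Although $A$ may have a long memory, its solution set has none. Here pseudomonotonicity is needed only on $C$.

**Theorem 3.3** *Assume (C1) and (C2). Let $A$ be continuous, causal and pseudomonotone on $C$.*

*(i) If $x\in S_t$ and $y\in S$, then $x\diamond_ty\in S$.*

*(ii) $S=\{x\in\mathcal H:x(s)\in\Sigma(s)\text{ a.e.}\}$ for a measurable multifunction $\Sigma$ with closed convex values.*

*(iii) If (C4) holds, the solution $p$ of the (BVIP) solves the bilevel problem on every horizon $t$:*

$$p\in S_t,\qquad\langle Fp,x-p\rangle_t\ge0,\quad\forall x\in S_t. \tag{3.8}$$

*These relations determine $R_tp$. Hence $R_tp$ depends only on $R_tC$, $R_tA$ and $R_tF$.*

*Proof* (i) Put $z=x\diamond_ty$. For $w\in C$ and $\varepsilon\in(0,1)$, the point $z_\varepsilon=z+\varepsilon Q_t(w-z)$ lies in $C$. Since $y\in S$, pseudomonotonicity and causality give

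$$0\le\langle Az_\varepsilon,z_\varepsilon-y\rangle=\langle Ax,x-y\rangle_t+\varepsilon\langle Az_\varepsilon,Q_t(w-z)\rangle.$$

The first term on the right is nonpositive because $x\in S_t$. Dropping it, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get $\langle Az,Q_t(w-z)\rangle\ge0$. Also $\langle Az,w-z\rangle_t=\langle Ax,w-x\rangle_t\ge0$. Adding the two inequalities shows that $z\in S$.

(ii) By (i), $S$ is time-decomposable. So the hypothesis of Lemma 2.3 holds when $E$ is a finite union of intervals. Such sets approximate every measurable set in measure, and $S$ is closed and convex. Lemma 2.3 therefore applies.

(iii) For $x\in S_t$, test the (BVIP) with $x\diamond_tp\in S$ to obtain (3.8). If $p'$ also satisfies (3.8), then Lemma 2.1 gives $\psi\|p-p'\|_t^2\le\langle Fp-Fp',p-p'\rangle_t\le0$. □

The choices (3.1) and (3.2) make the contraction estimate of [1,2] valid on all horizons at once.

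**Lemma 3.3** *Assume (C1)–(C5). Then $\{\chi_n\}$ has a positive limit, and there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $t\in[0,T]$,*

$$\|z_n-p\|_t^2\le\|u_n-p\|_t^2-c\|r_n\|_t^2,\qquad\|d_n\|_t\le2\|r_n\|_t,\qquad\|z_n-u_n\|_t\le2\|r_n\|_t. \tag{3.9}$$

*Proof* Lemma 2.1 gives $\ell_n\le L$, so $\chi_n\ge\min\{\chi_1,\mu/L\}$. The sequence $\chi_n-\sum_{k<n}\xi_k$ is nonincreasing and bounded below. Hence $\{\chi_n\}$ converges to a positive number.

Fix $\nu\in(\mu,1)$. For large $n$ we have $\chi_n\ell_n\le\mu\chi_n/\chi_{n+1}\le\nu$, and so $\|d_n-r_n\|_t\le\nu\|r_n\|_t$ for all $t$. Consequently,

$$\langle r_n,d_n\rangle_t\ge(1-\nu)\|r_n\|_t^2,\qquad\|d_n\|_t\le2\|r_n\|_t,\qquad\delta_n\ge\frac{1-\nu}4,\qquad\delta_n\|d_n\|_t^2\le\langle r_n,d_n\rangle_t.$$

The last inequality implies $\delta_n\|d_n\|_t\le\|r_n\|_t$, which proves the third estimate in (3.9).

Since $u_n-\chi_nAu_n-y_n=d_n-\chi_nAy_n$, inequality (2.2) reads

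$$\chi_n\langle Ay_n,w-y_n\rangle_t\ge\langle d_n,w-y_n\rangle_t,\qquad\forall w\in C. \tag{3.10}$$

As $p\in S_t$, Lemma 2.1 gives $\langle Ay_n,p-y_n\rangle_t\le0$. Taking $w=p$ in (3.10), we obtain $\langle u_n-p,d_n\rangle_t\ge\langle r_n,d_n\rangle_t$. Therefore

$$\begin{aligned}\|z_n-p\|_t^2&\le\|u_n-p\|_t^2-2\phi\delta_n\langle r_n,d_n\rangle_t+\phi^2\delta_n^2\|d_n\|_t^2\\&\le\|u_n-p\|_t^2-\phi(2-\phi)\delta_n\langle r_n,d_n\rangle_t.\end{aligned}$$

The first estimate in (3.9) follows with $c=\phi(2-\phi)(1-\nu)^2/4$. □

**Theorem 3.4** *Under (C1)–(C5), the iterates of Algorithm 3.1 satisfy $\|x_n-p\|\to0$.*

*Proof* Put $e(t)=\limsup_n\|x_n-p\|_t$. This function is nondecreasing and $e(0)=0$. We prove that $e(T)=0$.

**Claim 1.** The sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded.

Let $\eta=1-\sqrt{1-\gamma(2\psi-\gamma L_F^2)}\in(0,1]$. By Lemma 2.1 and expansion of the square, $I-\gamma F$ is $(1-\eta)$-Lipschitz continuous for $\|\cdot\|_t$. Taking a convex combination with $I$, as in [3], gives

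$$\|(I-\sigma_n\gamma F)z_n-(I-\sigma_n\gamma F)p\|_t\le(1-\eta\sigma_n)\|z_n-p\|_t. \tag{3.11}$$

For $n\ge n_0$, (3.9) and (3.11) yield

$$\|x_{n+1}-p\|\le(1-\eta\sigma_n)\|x_n-p\|+\sigma_n\big(\gamma\|Fp\|+\epsilon_n/\sigma_n\big).$$

So $\{x_n\}$ is bounded by Lemma 2.4. The other three sequences are then bounded by Steps 1 and 2 and (3.9).

**Claim 2.** For each $t\in(0,T]$ there are indices $n_k\to\infty$ and $v\in C$ such that $y_{n_k}\rightharpoonup v$, $\|r_{n_k}\|_t\to0$,

$$\eta\,e(t)^2\le2\gamma\langle Fp,p-v\rangle_t, \tag{3.12}$$

and

$$\|v-p\|_s\le\limsup_k\|y_{n_k}-p\|_s\le e(s),\qquad 0\le s\le t. \tag{3.13}$$

By Claim 1, $\|u_n-p\|_t^2\le\|x_n-p\|_t^2+M\epsilon_n$ for a constant $M$. Combine this with (3.9), (3.11) and the inequality $\|a+b\|_t^2\le\|a\|_t^2+2\langle b,a+b\rangle_t$. For large $n$ we get

$$\|x_{n+1}-p\|_t^2\le(1-\eta\sigma_n)\|x_n-p\|_t^2+\sigma_nb_n,$$

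where

$$b_n=2\gamma\langle Fp,p-x_{n+1}\rangle_t+\frac{M\epsilon_n}{\sigma_n}-\frac{c\,\|r_n\|_t^2}{2\sigma_n}.$$

The first two terms of $b_n$ are bounded, so Lemma 2.4 gives $0\le\eta e(t)^2\le\limsup b_n<\infty$. Choose $n_k$ such that $b_{n_k}\to\limsup b_n$ and $y_{n_k}\rightharpoonup v\in C$. Then $\|r_{n_k}\|_t^2/\sigma_{n_k}$ is bounded, and hence $\|r_{n_k}\|_t\to0$. By (3.9),

$$\|x_{n_k+1}-y_{n_k}\|_t\le\sigma_{n_k}\gamma\|Fz_{n_k}\|+3\|r_{n_k}\|_t\to0.$$

It follows that $\lim b_{n_k}\le2\gamma\langle Fp,p-v\rangle_t$, which is (3.12). The same estimate and weak lower semicontinuity give (3.13).

**Claim 3.** Let $\tau=\sup\{s:e(s)=0\}$. Then $e(\tau)=0$. If $\tau<T$, then $e(t)\to0$ as $t\downarrow\tau$.

Let $e(s)=0$ and $s<t$, and take $v$ from Claim 2. By (3.13), $R_sv=R_sp$ and $\|v-p\|_t\le e(t)$. Then (3.12) gives

$$e(t)\le\frac{2\gamma}\eta\,\|(R_t-R_s)Fp\|.$$

If $\tau>0$, take $t=\tau$ and let $s\uparrow\tau$ to get $e(\tau)=0$. Taking $s=\tau$ then gives the second assertion.

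**Claim 4.** $\tau=T$.

Suppose that $\tau<T$. It suffices to find $t>\tau$ for which the point $v$ of Claim 2 belongs to $S_t$. Indeed, (3.8) and (3.12) then give $e(t)=0$, contrary to the definition of $\tau$.

*Case 1: $\lambda_\tau(p)=0$.* Take any $t>\tau$. Since $R_\tau v=R_\tau p$, we have $Q_\tau Av=G_\tau(p,v)=0$. So for all $w\in C$,

$$\langle Av,w-v\rangle_t=\langle Ap,w-p\rangle_\tau\ge0.$$

Thus $v\in S_t$.

*Case 2: $\lambda_\tau(p)>0$.* Choose $\bar w$ and $\rho>0$ with $\|G_\tau(p,\bar w)\|>2\rho$. The map $t\mapsto G_t(p,\bar w)$ is continuous. By Claim 3 we can therefore fix $t\in(\tau,T)$ with $\|G_t(p,\bar w)\|>2\rho$ and $Le(t)<\rho$. By (3.13), for large $k$,

$$\lambda_t(y_{n_k})\ge\|G_t(p,\bar w)\|-L\|y_{n_k}-p\|_t\ge\rho.$$

Fix $w\in C$. Theorem 3.2 gives

$$\langle Aw,w-y_{n_k}\rangle_t\ge c_k\langle Ay_{n_k},w-y_{n_k}\rangle_t,$$

where $c_k=1$ in case (i) and $c_k=\lambda_t(w)/\lambda_t(y_{n_k})$ in case (ii). In both cases $\{c_k\}$ is nonnegative and bounded. Since $\|d_{n_k}\|_t\to0$, inequality (3.10) gives $\liminf_k\langle Ay_{n_k},w-y_{n_k}\rangle_t\ge0$. Passing to the limit, we obtain $\langle Aw,w-v\rangle_t\ge0$. By Lemma 2.2, $v\in S_t$.

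Claims 3 and 4 give $e(T)=0$. □

**Remark 3.2** We comment on the relation to earlier work.

- The proof of Theorem 3.2 uses causality only at the single time $t$. It therefore applies to any continuous block triangular pseudomonotone operator on a product of two Hilbert spaces that satisfies (3.6). In contrast with the diagonal setting of [10,11], the second block may depend on the first variable, and this dependence produces the weight.
- Under Corollary 3.1(i), the lower level problem is monotone. In that class, the monotonicity hypothesis of methods such as [6] is no extra restriction.
- Compared with [1, Theorem 3.1], Theorem 3.4 assumes causal data and pointwise constraints, and it drops weak continuity. This admits instantaneous nonlinearities such as saturation (Example 4.1).
- The scalars in Algorithm 3.1 are computed from the whole interval. If $L$ is known, one may instead take $\theta=0$, $\chi_n\equiv\chi\in(0,1/L)$ and $z_n=u_n-d_n$, which is Tseng's step [22]. The identity $2\langle r_n,d_n\rangle_t-\|d_n\|_t^2=\|r_n\|_t^2-\|r_n-d_n\|_t^2$ then gives (3.9) with $c=1-\chi^2L^2$. The proof of Theorem 3.4 is unchanged, and each iteration is a causal map.

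## 4 Examples

All examples are verified analytically, and $m=1$ throughout. The first shows that case (ii) of Theorem 3.2 occurs in optimal control.

**Example 4.1** (A control problem with scalar state) Let $\omega:\mathbb R\to\mathbb R$ be convex with bounded Lipschitz derivative, and let $\omega(r)=r$ for $r\ge0$. Consider

$$\text{minimize } z_x(T)\quad\text{subject to}\quad\dot z_x=\log\cosh z_x+\omega(x),\quad z_x(0)=0,\quad x(s)\in[-1,1].$$

A convex combination of two trajectories is a supersolution for the same combination of the controls. By comparison, $x\mapsto z_x(T)$ is convex on $\mathcal H$. Its Gâteaux gradient is $s\mapsto\exp(\int_s^T\tanh z_x)\,\omega'(x(s))$. Division by the positive number $\exp(\int_0^T\tanh z_x)$ gives the causal pseudomonotone operator

$$Ax(s)=\exp\Big(-\int_0^s\tanh z_x\Big)\,\omega'(x(s)).$$

Both factors are uniformly bounded, and $x\mapsto z_x$ is Lipschitz continuous into $C[0,T]$. So (C3) holds. For the constant controls $0$ and $1$ we have $A0=1$ and $A1(s)<1$ for $s>0$. Hence $A$ is not monotone on any horizon $t>0$.

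If $\omega(r)\equiv r$, large negative future controls drive $\tanh z_x$ to $-1$. Therefore

$$\lambda_t(x)=c_t\exp\Big(-\int_0^t\tanh z_x\Big),\qquad c_t^2=\int_t^Te^{2(s-t)}\,ds.$$

Thus $R_tA/\lambda_t$ is the gradient of the convex function $x\mapsto z_x(t)/c_t$. The weight recovers the cost of the shorter problem.

If instead $\omega'(-1)=-1$, the Rademacher functions $w_k\rightharpoonup0$ satisfy $\omega'(w_k)=w_k$. The exponential factors are precompact in $C[0,T]$, so $Aw_k\rightharpoonup0\ne A0$. Hence $A$ is not weakly continuous on the feasible set. Theorem 3.4 still applies, since any zero of $\omega'$ gives a constant solution of the (VIP).

**Example 4.2** (Theorem 3.1 needs causality) On $\mathbb R^2$ let $J(v_1,v_2)=(-v_2,v_1)$ and

$$a(v)=Jv+b(\vartheta)v,\qquad b(\vartheta)=\tfrac14\sin^22\vartheta,\qquad a(0)=0,$$

where $\vartheta$ is the polar angle of $v$. This map is positively homogeneous and smooth off the origin, so it is Lipschitz continuous. It is monotone on each line through the origin.

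Consider any other line, with direction $d$, and a point $v$ on it with $\langle a(v),d\rangle=0$. Then $d=k(v-bJv)$ with $k\ne0$, and $b>0$ because the line is not radial. Since $|b'|\le1/2$,

$$\langle a'(v)d,d\rangle=k^2|v|^2\,b\,(1+b^2-b')>0.$$

Thus $\langle a(\cdot),d\rangle$ has positive derivative at each of its zeros on the line. Hence $a$ is pseudomonotone.

The closed chain

$$(1,0)\to(\tfrac14,\tfrac14)\to(0,1)\to(-1,0)\to(0,-1)\to(1,0)$$

has gains $8/7,\ 9/8,\ 1,\ 1,\ 1$. Their product is $9/7>1$, so (3.5) is impossible on these five points. Identify $\mathbb R^2$ with a plane in $\mathcal H$ and compose $a$ with the orthogonal projection onto it. The result is Lipschitz continuous, sequentially weakly continuous and pseudomonotone on $\mathcal H$, and it violates the conclusion of Theorem 3.1.

**Example 4.3** (Theorem 3.1 is exact up to equality cases) Let real numbers $a_{ij}$ and $h_i>0$ satisfy $h_ia_{ij}+h_ja_{ji}<0$ for $1\le i\ne j\le N$. We construct a continuous causal pseudomonotone $A$ and points $x^i$ with $\langle Ax^i,x^j-x^i\rangle=a_{ij}$.

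Write $h_ia_{ij}=k_{ij}-s_{ij}$, where $k_{ji}=-k_{ij}$ and $s_{ji}=s_{ij}>0$. For small $\varepsilon>0$, the linear system $c_{ij}+\varepsilon\sum_{l\ne i}c_{il}=s_{ij}$ has a positive solution. Split $(0,T)$ into an initial interval $I_0$, intervals $I_{ij}$ for $i\ne j$, and intervals $I'_{ij}$ for $i<j$. Define a causal monotone operator $M$ and the points separately on each interval. Values that are not specified are zero.

- On $I_0$ let $M=0$ and $x^i=i$.
- On $I_{ij}$ let $Mx=c_{ij}\min\{x,0\}/(\varepsilon|I_{ij}|)$, $x^i=-\varepsilon$ and $x^j=1$.
- On $I'_{ij}$ let $M$ be the Volterra operator of that interval. Let $x^i$ and $x^j$ be multiples of one period of the cosine and the sine, with $\int_{I'_{ij}}(Mx^i)\,x^j=k_{ij}$.

The Volterra form is skew on functions of mean zero. Adding the contributions of the intervals gives $\langle Mx^i,x^j-x^i\rangle=k_{ij}-s_{ij}$. Let $\lambda$ be a positive continuous function of the mean of $x$ over $I_0$ with $\lambda(x^i)=1/h_i$. Then $A=\lambda M$ has the required properties.

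**Example 4.4** (Condition (3.6) cannot be omitted) Let $t=T/2$, $\rho(x)=1+\min\{1,\|x\|_t\}$ and

$$Ax=R_tx+Q_tx/\rho(x).$$

This operator is causal, coercive and Lipschitz continuous on bounded sets. Since $\rho A$ is $1$-strongly monotone and $1\le\rho\le2$, the operator $A$ is $\frac12$-strongly pseudomonotone.

Take unit vectors $e\in R_t\mathcal H$ and $e'\in Q_t\mathcal H$, and put $x=5e'$, $y=e+6e'$. Then $\langle Ay-Ax,y-x\rangle=-1$. For any $t'\in(t,T)$ we may choose $e'$ supported in $(t,t')$. So $R_{t'}A$ is not monotone, although $\lambda_{t'}\equiv\infty$.

**Example 4.5** (There may be no global weight on the full horizon) Let $t_k=T(1-2^{-k})$, let $e_k$ be the normalized indicator of $(t_{k-1},t_k)$, and let $c_k=4^{1-k}$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(r)=1+\min\{1,\max\{r,0\}\}$. Put

$$f_1(x)=\langle x,e_1\rangle,\qquad f_{k+1}(x)=\varphi(f_k(x))+c_{k+1}\langle x,e_{k+1}\rangle,$$

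$$\pi_k=\prod_{j<k}\varphi'(f_j),\qquad Ax=\sum_{k\ge1}\frac{c_k}{\pi_k(x)}\,e_k.$$

The function $1/\pi_k$ depends only on $\langle x,e_j\rangle$ for $j<k$. It is bounded by $1$ and is $2^k$-Lipschitz continuous. Hence $A$ is causal, Lipschitz continuous and sequentially weakly continuous.

Each $f_k$ is convex, and $\nabla f_k=\pi_kR_{t_k}A$. So every $R_{t_k}A$ is pseudomonotone. Letting $k\to\infty$, we see that $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$. If $\langle Ax,y-x\rangle=0$, apply this to $y+\varepsilon Ax$, noting that $Ax\ne0$, and let $\varepsilon\downarrow0$. Thus (C3) holds.

Suppose that $hA$ is monotone for some $h:\mathcal H\to(0,\infty)$. For $k\ge2$ put $N=2^{k-1}$ and $y=e_1+(N/c_k)e_k$. Then $\pi_k(0)=1$ and $\pi_k(y)=\pi_k(3e_1)=N$. Therefore

$$\langle A0,y\rangle=1+N,\qquad\langle Ay,y\rangle=2,\qquad\langle Ay,3e_1-y\rangle=\langle A(3e_1),3e_1-y\rangle=1.$$

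It follows that $h(3e_1)\ge h(y)\ge\frac{1+N}2h(0)$ for every $k$, which is impossible.

So the finite set in Theorem 3.1 cannot be replaced by $\mathcal H$, and Theorem 3.2 does not extend to $t=T$. Continuing $A$ by zero to a longer interval shows that the positivity of $\lambda_t$ in Corollary 3.2 is also needed.

**Example 4.6** (Weak limits of approximate solutions) Let $t=T/2$ and $C=\mathcal H$, and let $\{e_k\}$ be orthonormal in $R_t\mathcal H$. Put

$$\rho(x)=\min\Big\{1,\ \inf_k\big(\|R_tx-e_k\|+1/k\big)\Big\},\qquad Ax=\rho(x)\,Q_t\tanh x.$$

The function $\rho$ is Lipschitz continuous. It is positive because $\{e_k\}$ has no convergent subsequence. Hence (C1)–(C3) hold. For $w=Q_t1$ we have $e_k+w\rightharpoonup w$ and $A(e_k+w)\to0$, but $Aw\ne0$. Thus a weak limit of approximate solutions need not be a solution, and the lower semicontinuity hypothesis of [16] fails. Theorem 3.4 nevertheless applies.

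## 5 Conclusions

The operator (1.1) is built as a positive function times a monotone operator. For continuous causal operators that are pseudomonotone on all of $L^2$, this form is forced on every finite set. Under Lipschitz continuity it is forced on every shorter horizon wherever the saturation level is positive, and the operator is monotone if it never saturates. For bilevel problems with causal Lipschitz data and pointwise constraints, the solution is nonanticipative and can be computed without weak continuity.

Theorems 3.1, 3.2 and 3.4 use pseudomonotonicity on the whole space, as [1] does. The gradient of an optimal control problem with several state variables is in general not a multiple of a causal operator, and such problems are not covered.
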